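# On computing higher-order $U$-statistics exactly, without Möbius inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liu and Zhang (2025) bound the cost of exactly computing a $U$-statistic with a product kernel by a sum over the quotients of a graph attached to the kernel. Each quotient contributes according to its treewidth. We give a short, self-contained proof of this bound. First, a one-step recursion places the indices into blocks and reaches each required $V$-statistic exactly once. It uses no inversion, no regrouping of terms and no formula for coefficients. Second, one induction counts the operations needed for each $V$-statistic. The resulting bound has the explicit constant $3$, uniformly in the order of the statistic, the sample size and the shape of the kernel.

## 1 Introduction

Higher-order $U$-statistics arise as estimators of nonlinear functionals (Robins et al., 2008), as dependence measures and as motif counts. Evaluating one of order $m$ on $n$ observations from its definition requires $n(n-1)\cdots(n-m+1)$ terms.

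Chen, Liu and Zhang (2025, Corollary 2) showed that much less can suffice when the kernel is a product of $K$ factors. Join two arguments by an edge when they occur in a common factor. Let $N_l$ count the partitions of this graph into independent sets whose quotient has treewidth $l$. Their main result is that the statistic can be computed in time
$$O\Big(K\sum_l N_l\,n^{l+1}\Big).$$

Their proof attaches a restricted $U$-statistic to every partition and expands $V$-statistics in terms of these. It inverts the resulting system, quoting the Möbius inversion theorem and the Möbius function of the partition lattice. It then discards the vanishing terms and analyzes the others by matching a sequence of Einstein summation notations with a sequence of graphs. We keep the plan of reducing to $V$-statistics and shorten both halves of the argument.

### Main contributions

- We replace the inversion by one elementary identity (Lemma 1). This identity is also the algorithm: its recursion tree has exactly one leaf for each partition counted by the $N_l$.
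- We bound the cost of a leaf by a single induction (Proposition 1). The argument of Chen, Liu and Zhang bounds the most expensive of up to $m$ elimination steps. The induction here pays for all the steps together, so no factor depending on $m$ enters the constant.

Together these give the full bound (Theorem 1). No outside result is used in the proofs.

### Related Literature

**Subgraph counting.** The closest precursor of the bound is Theorem 1.1 of Curticapean, Dell and Marx (2017), which concerns subgraph counts. Its proof combines Möbius inversion (see Lovász, 2012) with dynamic programming on tree decompositions (Díaz, Serna and Thilikos, 2002). One can avoid the explicit Möbius function by solving a triangular system for the injective sums of all quotients, as described in Section 1.4 of Curticapean, Dell and Marx and by Hao, Fu and Zhang (2026). Those auxiliary injective sums do not occur in our proof.

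**Sums over distinct indices.** The shortest existing substitute for inversion that we know is the signed sum over permutations of Li and Wan (2010). It follows by expanding a determinant of Kronecker deltas; Naslund (2020, Lemma 14) gives another short proof, credited to Sawin. That sum has $m!$ terms. To obtain the counts $N_l$ from it, one must still decompose permutations into cycles, group them by partition and evaluate the signed size of each group. Lemma 1 needs none of these steps.

The ideas behind Lemma 1 are classical. The product in (2) is the usual description of a factorial measure (Last and Penrose, 2017, Chapter 4). The weights in (3) are a signed version of the Blackwell–MacQueen (1973) urn, or Chinese restaurant process (Pitman, 2006). Lo (1984) expanded integrals against this urn as sums over partitions. A related count evaluates the Möbius function in Godsil (2018, Section 18). Setting diagonals to zero is the sparsification device of Chen, Liu and Zhang.

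**Tensor operations.** Summing out one index at a time is variable elimination (Bertelè and Brioschi, 1972; Dechter, 1999), and we count its cost by a standard kind of amortization. Our contribution is to arrange these ideas into a direct proof with a uniform constant.

### Notation and organization

Write $[m]=\{1,\dots,m\}$ and $[0]=\emptyset$. The set of maps $S\to[n]$ is $[n]^S$, and tuples in $[n]^m$ are viewed as maps on $[m]$. For a tuple or map $x$ and a tuple $A=(a_1,\dots,a_p)$, put $x[A]=(x_{a_1},\dots,x_{a_p})$. Graphs are finite and simple, and the empty set counts as a clique.

Section 2 fixes the definitions. Section 3 presents the algorithm and derives the theorem. Section 4 gives examples and Section 5 concludes. Proposition 1 and Lemma 1 are proved in Appendices A and B.

## 2 Preliminaries

### 2.1 $U$/$V$-Statistics and Tensors

**Definition 1 ($U$/$V$-statistic).** Let $1\le m\le n$, let $h:\mathbb X^m\to\mathbb R$ and let $\boldsymbol X\in\mathbb X^n$. The $U$-statistic with kernel $h$ is
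$$\mathbb U(h,\boldsymbol X)=\sum_{\alpha\in[n]^m\text{ injective}}h(\boldsymbol X[\alpha]).$$
The $V$-statistic is the same sum over all $\alpha\in[n]^m$.

**Definition 2 (Tensor and Einstein summation).** A tensor with finite *scope* $S$ is a map $T:[n]^S\to\mathbb R$. It has $n^{|S|}$ entries, so a tensor with empty scope is a number. For tensors $T_1,\dots,T_K$ whose scopes $S_1,\dots,S_K$ have union $V$, put
$$\operatorname{Einsum}(T_1,\dots,T_K)=\sum_{x\in[n]^V}\prod_{k=1}^K T_k(x|_{S_k}).$$

**Remark 1 (Cost model).** We use the model of Chen, Liu and Zhang. An *operation* is an addition, subtraction or multiplication of real numbers. Access to entries and the handling of indices are not charged. As in their result, neither is the choice of optimal elimination orderings, which does not depend on $n$ or on the data.

### 2.2 Concepts from Graph Theory

**Definition 3 (Elimination and treewidth).** To *eliminate* a vertex, make its neighbors pairwise adjacent and then delete it. The *width* of an ordering of the vertices is the largest degree that a vertex has at the moment of its elimination, when the vertices are eliminated in that order. The treewidth $\operatorname{tw}(H)$ is the least width of an ordering of $H$.

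Every clique of $H$ has at most $\operatorname{tw}(H)+1$ vertices, because the first of them to be eliminated is still adjacent to all the others.

**Definition 4 (Quotient graph).** For a partition $\pi$ of the vertices of $G$, the graph $G/\pi$ has the blocks of $\pi$ as its vertices. Two distinct blocks are adjacent if an edge of $G$ joins them.

## 3 A Recursive Algorithm for Computing $U$-Statistics

### 3.1 Multiplicative-Decomposable Kernels

**Definition 5 (Multiplicative decomposition).** Let $\mathcal A=(A_1,\dots,A_K)$ be a list of nonempty tuples from $[m]$. Let $S_k$ be the set of entries of $A_k$, and suppose that $\bigcup_kS_k=[m]$. The kernel $h$ has *signature* $\mathcal A$ and *factors* $h_1,\dots,h_K$ if
$$h(x)=\prod_{k=1}^K h_k(x[A_k])\qquad\text{for all }x\in\mathbb X^m.$$
The *decomposition graph* $G$ has vertex set $[m]$, with distinct $i,j$ adjacent when some $S_k$ contains both.

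Call a partition of $[j]$, where $0\le j\le m$, *admissible* if no block contains an edge of $G$. Write $\Pi_m^{\mathcal A}$ for the set of admissible partitions of $[m]$. Equivalently, these are the partitions whose blocks meet each $S_k$ at most once.

We tabulate each factor with zeros on its diagonals. For $\beta\in[n]^{S_k}$, let $T_k(\beta)=h_k(\boldsymbol X[\beta[A_k]])$ if $\beta$ is injective, and let $T_k(\beta)=0$ otherwise. The product $F(\alpha)=\prod_kT_k(\alpha|_{S_k})$ satisfies
$$
\begin{aligned}
F(\alpha)&=h(\boldsymbol X[\alpha])&&\text{if $\alpha$ is injective},\\
F(\alpha)&=0&&\text{if $\alpha_i=\alpha_j$ for some edge $\{i,j\}$ of $G$}.
\end{aligned}\tag{1}
$$

### 3.2 Computing $V$-Statistics

A $V$-statistic with a product kernel is an Einstein summation. The following bound on its cost is proved in Appendix A.

**Proposition 1.** *Let $T_1,\dots,T_K$ be tensors whose scopes are cliques of a graph $H$ and cover its vertices. Then $\operatorname{Einsum}(T_1,\dots,T_K)$ can be computed in at most $(3K-2)\,n^{\operatorname{tw}(H)+1}$ operations.*

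### 3.3 Computing $U$-Statistics

For $\alpha\in[n]^m$ and $t\in[m]$, put
$$c_t(\alpha)=1-\#\{i<t:\alpha_i=\alpha_t\}.$$
For a partition $\pi$ of an initial segment $[j]$, where $0\le j\le m$, define
$$W(\pi)=\sum_{\substack{\alpha\in[n]^m\\ \alpha\text{ constant on each block of }\pi}}F(\alpha)\prod_{t=j+1}^m c_t(\alpha).\tag{2}$$

A partition $\pi$ of $[j-1]$ extends to $[j]$ in two ways. We write $\pi_{\rm new}$ for the result of adding the block $\{j\}$, and $\pi_B$ for the result of inserting $j$ into the block $B\in\pi$. The next lemma is proved in Appendix B.

**Lemma 1.** *We have $W(\emptyset)=\mathbb U(h,\boldsymbol X)$. For $j\in[m]$ and every partition $\pi$ of $[j-1]$,*
$$W(\pi)=W(\pi_{\rm new})-\sum_{\substack{B\in\pi\\ B\text{ contains no neighbor of }j}}|B|\,W(\pi_B).\tag{3}$$

> **Algorithm 1.** Tabulate $T_1,\dots,T_K$. Evaluate $W(\emptyset)$ recursively by (3). On reaching a partition $\pi$ of $[m]$, evaluate $W(\pi)$ as an Einstein summation with one index for each block.

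**Theorem 1** (Chen, Liu and Zhang, 2025, Corollary 2, with explicit constants). *Let $h$ be as in Definition 5, and put*
$$N_l=\#\{\pi\in\Pi_m^{\mathcal A}:\operatorname{tw}(G/\pi)=l\},\qquad M=\max_{\pi\in\Pi_m^{\mathcal A}}\operatorname{tw}(G/\pi).$$
*Algorithm 1 computes $\mathbb U(h,\boldsymbol X)$ exactly, using at most $Kn^{\operatorname{tw}(G)+1}$ evaluations of factors and at most*
$$3K\sum_{l=0}^M N_l\,n^{l+1}$$
*operations. If each evaluation costs $O(1)$, the total time is $O\big(K\sum_{l=0}^MN_l\,n^{l+1}\big)$, uniformly in $m$, $n$ and $\mathcal A$.*

*Proof.* The output is correct by Lemma 1.

Every partition of $[j]$ extends exactly one partition of $[j-1]$, and the terms of (3) are precisely the admissible extensions of an admissible $\pi$. So the leaves of the recursion tree are the members of $\Pi_m^{\mathcal A}$, each occurring once. An internal node with $b\ge1$ children uses $2(b-1)$ operations. In a rooted tree the numbers $b-1$ add up to the number of leaves minus one. Hence the internal nodes cost fewer than two operations per leaf.

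Now let $\pi$ be a leaf. The product in (2) is empty, and choosing $\alpha$ means choosing one value for each block. Thus $W(\pi)$ is the Einstein summation of $T_1,\dots,T_K$ after each index is renamed by its block. Distinct elements of $S_k$ are adjacent in $G$, so they lie in distinct, adjacent blocks. The renamed scopes are therefore cliques covering $G/\pi$. By Proposition 1, the total number of operations is at most
$$\sum_{\pi\in\Pi_m^{\mathcal A}}\Big((3K-2)\,n^{\operatorname{tw}(G/\pi)+1}+2\Big)\le 3K\sum_{l=0}^MN_l\,n^{l+1}.$$

Finally, each $S_k$ is a clique of $G$, so tabulation takes at most $\sum_kn^{|S_k|}\le Kn^{\operatorname{tw}(G)+1}$ evaluations. This is at most $K\sum_lN_l\,n^{l+1}$, because the partition into singletons is admissible and has quotient $G$. ∎

**Remark 2.** If $G$ has an edge, so does every admissible quotient. Then $N_0=0$, and the sum may start at $l=1$ as in the original statement. The term $l=0$ is needed only when $G$ is edgeless.

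**Remark 3.** The proof never uses the classical coefficients, but it recovers them. When (3) is unrolled, a block that grows to size $b$ collects the weights $-1,-2,\dots,-(b-1)$. Therefore
$$\mathbb U(h,\boldsymbol X)=\sum_{\pi\in\Pi_m^{\mathcal A}}(-1)^{m-|\pi|}\Big(\prod_{B\in\pi}(|B|-1)!\Big)W(\pi).$$
Lemma 1 uses only property (1) of $F$. It thus also applies to $F(\alpha)=h(\boldsymbol X[\alpha])$, for an arbitrary kernel, with $G$ replaced by the edgeless graph. This gives the decomposition over all partitions in Lemma 2 of Chen, Liu and Zhang.

## 4 Examples

### 4.1 Chain Kernels

Higher-order influence functions lead to signatures such as $((1,2),(2,3),(3,4))$, for which $G$ is a path. Separating blocks by bars, (3) reads
$$
\begin{aligned}
\mathbb U=W(\emptyset)=W(1)=W(1|2)&=W(1|2|3)-W(13|2),\\
W(1|2|3)&=W(1|2|3|4)-W(14|2|3)-W(1|24|3),\\
W(13|2)&=W(13|2|4)-W(13|24).
\end{aligned}
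$$
The quotient at the leaf $14|2|3$ is a triangle, and the other four quotients are paths. Theorem 1 gives at most $9(n^3+4n^2)$ operations.

### 4.2 Complete and Edgeless Graphs

If $G$ is complete, as for induced motif counts, the sum in (3) is always empty and the tree has one leaf. If every factor has one argument, $G$ is edgeless. Every partition is then a leaf of treewidth $0$, and the cost is linear in $n$ for a fixed signature.

## 5 Concluding Remarks

The bound rests on two facts. The first repeated entry of a tuple matches exactly one earlier entry, and summing out an index leaves a tensor on its neighbors. No division is used, so the proof works over any commutative ring. It also applies to heuristic elimination orderings, with each treewidth replaced by the width of the ordering used. Like the original result, it does not address the cost of finding optimal orderings.

# Supplementary Material

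## A Proof of Proposition 1

Fix $w=\operatorname{tw}(H)$ and $L=n^{w+1}$. We prove the following claim by induction on the number of vertices.

*Suppose a graph has an elimination ordering of width at most $w$, and its vertices are covered by the scopes of $K\ge1$ tensors, each scope being a clique. If the tensors have $s$ entries in total, their Einstein summation takes at most $s+2(K-1)L$ operations.*

The claim suffices because cliques have at most $w+1$ vertices, so that $s\le KL$.

If there are no vertices, we multiply $K$ numbers, using $K-1\le s$ operations.

Otherwise let $v$ be the first vertex of the ordering. Suppose it lies in the scopes of $r\ge1$ tensors, which have $s_0$ entries in total. The union $S$ of these scopes consists of $v$ and some of its neighbors, so $n^{|S|}\le L$.

Multiply these $r$ tensors, sum over the index $v$, and replace them by the resulting tensor with scope $S\setminus\{v\}$. By distributivity, the Einstein summation is unchanged. The new tensor has $e=n^{|S|-1}$ entries. Each takes $(r-1)n$ multiplications and $n-1$ additions, so the step costs $rn^{|S|}-e$ operations.

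There are now $K-r+1$ tensors with $s-s_0+e$ entries. Their scopes are cliques covering the graph obtained by eliminating $v$, and the rest of the ordering has width at most $w$. By induction, the whole computation costs at most
$$\big(rn^{|S|}-e\big)+(s-s_0+e)+2(K-r)L.$$
It remains to check that
$$rn^{|S|}\le s_0+2(r-1)L.$$
For $r=1$ this is an equality, since $s_0=n^{|S|}$. For $r\ge2$ it follows from $r\le2(r-1)$ and $n^{|S|}\le L$. ∎

## B Proof of Lemma 1

If $\alpha$ is injective, every $c_t(\alpha)$ equals $1$. Otherwise, let $t$ be the first position that repeats an earlier value. The earlier values are distinct, so exactly one of them equals $\alpha_t$, and $c_t(\alpha)=0$. Thus $\prod_{t=1}^mc_t(\alpha)$ is the indicator that $\alpha$ is injective, and (1) gives $W(\emptyset)=\mathbb U(h,\boldsymbol X)$.

Next let $\pi$ be a partition of $[j-1]$, and let $\alpha$ be constant on each of its blocks. The value $\alpha_j$ matches either all the positions in a block or none of them. Hence
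$$c_j(\alpha)=1-\sum_{B\in\pi}|B|\,\mathbf 1\{\alpha\text{ is constant on }B\cup\{j\}\}.$$
Substituting this for the factor $c_j(\alpha)$ in $W(\pi)$ gives
$$W(\pi)=W(\pi_{\rm new})-\sum_{B\in\pi}|B|\,W(\pi_B).$$
If $B$ contains a neighbor of $j$, every term of $W(\pi_B)$ vanishes by (1). This proves (3). ∎
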